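# A SHORT PROOF OF A CORRECTED SEMILOCAL THEOREM FOR THE METHOD OF ORDER 1.839…

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semilocal theorem given by Argyros in 2003 for the three-point method of order 1.839… rests on a scalar majorizing sequence. We show that, under one linear inequality on the data, all step ratios of this sequence are at most $\delta<1$ once the first three are, provided these three have positive denominators. Under the Lipschitz and center-Lipschitz conditions of that paper, this gives a short proof of convergence, error bounds and uniqueness. The 2003 theorem is false as printed. After correcting one coefficient, we recover it for $\delta\le(\sqrt5-1)/2$, and for larger $\delta$ under one further inequality. Examples show that neither repair can be omitted.

**MSC 2020.** 65J15, 47J25, 49M15.

**Keywords.** Banach space, divided differences, majorizing sequence, center-Lipschitz condition, semilocal convergence.

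## 1. INTRODUCTION

Let $X,Y$ be Banach spaces, $D\subseteq X$ an open convex set, and $F\colon D\to Y$ a Fréchet differentiable operator. We seek a solution $x^*$ of

$$F(x)=0 \tag{1}$$

by means of the iteration

$$x_{n+1}=x_n-L_n^{-1}F(x_n),\qquad L_n=[x_n,x_{n-1}]+[x_{n-2},x_n]-[x_{n-2},x_{n-1}],\quad n\ge0. \tag{2}$$

The divided differences $[x,y]\in L(X,Y)$ and $[x,y,z]\in L(X,L(X,Y))$ are assumed to satisfy, for $x,y,z\in D$,

$$[x,y](y-x)=F(y)-F(x),\qquad [x,y,z](y-z)=[x,y]-[x,z]. \tag{3}$$

Method (2) was studied by Ul'm [6] and by Potra [5], who established its $R$-order $1.839\ldots$. Argyros [1, Th. 2] stated a semilocal theorem under a mixture of Lipschitz and center-Lipschitz conditions. Argyros and Khattri [2] later obtained other sufficient conditions using recurrent functions, and a combination with Newton's method is treated in [3].

The laborious part of [1] is the convergence of the majorizing sequence. There each step is estimated by geometric sums and compared with the first step through a quadratic polynomial. Positivity of the denominators and boundedness are then treated separately. We compare each step with the preceding one instead. From the third ratio on, the numerator shrinks at least by the factor $\delta$ and the denominator shrinks at most by that factor, which gives contraction and positivity together. This adapts the idea of Kantorovich's recurrence proof for Newton's method [4], where the steps halve while the bounds on the inverses at most double.

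The majorizing sequence and the operator estimates leading to it are those of [1], and we prove the estimates in full. The two uniqueness cases of [1] are replaced by one estimate that needs no symmetry.

The literal statement of [1, Th. 2] cannot be proved, since it has counterexamples (Section 3). Theorem 2 below gives all its conclusions whenever the majorizing sequence is bounded and has positive denominators. Unless $x_0$ already solves (1), these conditions are also necessary for those conclusions (Remark 1). Theorem 1 gives a finite sufficient test for them. Theorem 3 verifies the test under the hypotheses of [1], with the two repairs named in the abstract. We do not treat the local analysis of [1] or its variant with decreasing sequences.

## 2. SEMILOCAL ANALYSIS

Fix non-negative numbers $d_0,\dots,d_5,\eta_0,\eta_1,\eta$. Put

$$u_{-2}=\eta_0,\quad u_{-1}=\eta_1,\quad u_0=\eta,\qquad t_{-2}=0,\quad t_{n+1}=t_n+u_n,$$

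and, for $n\ge0$,

$$p_n=u_{n-1}(u_{n-1}+u_{n-2}),\qquad m_n=1-d_4p_0-(d_0+d_1)(t_n-t_0),$$

$$a_n=d_3u_n+d_5p_n,\qquad b_n=m_n-(d_0+d_2)u_n,\qquad u_{n+1}=\frac{a_n}{b_n}\,u_n. \tag{4}$$

Then $\{t_n\}$ is exactly the sequence [1, (14)]. Given $\delta\in(0,1)$, consider the conditions

$$b_n>0\quad\text{and}\quad a_n\le\delta b_n. \tag{$B_n$}$$

**THEOREM 1.** *Let $\delta\in(0,1)$. Suppose that $(B_0)$, $(B_1)$, $(B_2)$ hold and that*

$$(d_0+d_1)\eta\le(1-\delta)m_0. \tag{5}$$

*Then $(B_n)$ holds for every $n\ge0$. In particular,*

$$0\le u_{n+1}\le\delta u_n\le\delta^{n+1}\eta,\qquad n\ge0, \tag{6}$$

*and $\{t_n\}$ is non-decreasing with limit $t^*\le\eta_0+\eta_1+\eta/(1-\delta)$.*

*Proof.* Assume $(B_0),\dots,(B_n)$ for some $n\ge2$, so that $0\le u_{k+1}\le\delta u_k$ for $0\le k\le n$. The inequality $(d_0+d_1)u_k\le(1-\delta)m_k$ holds for $k=0$ by (5). It passes from $k$ to $k+1$ for these $k$, because it gives

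$$m_{k+1}=m_k-(d_0+d_1)u_k\ge\delta m_k,$$

while $u_{k+1}\le\delta u_k$. Thus $m_{n+1}\ge\delta m_n$. Also $p_{n+1}\le\delta^2p_n$, since $n\ge2$. By (4),

$$a_{n+1}\le\delta a_n,\qquad b_{n+1}\ge\delta b_n,$$

and $(B_{n+1})$ follows from $(B_n)$. Summing (6) gives the bound on $t^*$. □

We write $U(x,r)$ and $\overline U(x,r)$ for the open and closed balls in $X$.

**THEOREM 2.** *Let $x_{-2},x_{-1},x_0\in D$ be such that $L_0$ is invertible and*

$$\|x_{-1}-x_{-2}\|\le\eta_0,\qquad\|x_0-x_{-1}\|\le\eta_1,\qquad\|x_1-x_0\|\le\eta. \tag{7}$$

*Assume that, for all $x,y,z\in D$,*

$$\|L_0^{-1}([x_0,x_0]-[y,x_0])\|\le d_0\|x_0-y\|, \tag{8}$$

$$\|L_0^{-1}([x,x_0]-[x,y])\|\le d_1\|x_0-y\|, \tag{9}$$

$$\|L_0^{-1}([x,y]-[x,z])\|\le d_2\|y-z\|, \tag{10}$$

$$\|L_0^{-1}([x,y]-[x,x])\|\le d_3\|x-y\|, \tag{11}$$

$$\|L_0^{-1}([x,y,x_0]-[z,y,x_0])\|\le d_4\|x-z\|, \tag{12}$$

$$\|L_0^{-1}([x,x,y]-[z,x,y])\|\le d_5\|x-z\|. \tag{13}$$

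*Assume also that every $b_n$ is positive and $t^*=\lim t_n$ is finite, as happens under the hypotheses of Theorem 1, and that $\overline U(x_0,t^*-t_0)\subseteq D$.*

*Then the iterates $x_n$, $n\ge0$, are well defined, lie in this ball, and converge to a solution $x^*$ of (1), with*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x_n-x^*\|\le t^*-t_n,\qquad n\ge-2. \tag{14}$$

*If, in addition, $d_6\ge0$ and $R>0$ satisfy*

$$\|L_0^{-1}([x,y]-[z,w])\|\le d_6(\|x-z\|+\|y-w\|),\qquad x,y,z,w\in D, \tag{15}$$

$$d_6(R+t^*+\eta_1-\eta_0)\le1, \tag{16}$$

*then (1) has no solution other than $x^*$ in $D\cap U(x_0,R)$.*

*Proof.* Replacing $F$ by $L_0^{-1}F$ leaves the iterates unchanged, so we may take $L_0=I$. Put $K_n=L_n-[x_n,x_n]$. By (3),

$$\begin{aligned}K_n&=([x_{n-2},x_n,x_{n-1}]-[x_n,x_n,x_{n-1}])(x_n-x_{n-1})\\&=([x_n,x_{n-1},x_n]-[x_{n-2},x_{n-1},x_n])(x_{n-1}-x_n).\end{aligned}$$

Suppose that $x_{-2},\dots,x_{n+1}$ are defined and $\|x_{k+1}-x_k\|\le u_k$ for $-2\le k\le n$. For $n=0$ this is (7). Then $x_0,\dots,x_{n+1}$ lie in $\overline U(x_0,t^*-t_0)$. The first expression for $K_n$ and (13) give $\|K_n\|\le d_5p_n$. The second and (12) give $\|K_0\|\le d_4p_0$. From (2) and (3),

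$$\begin{aligned}L_{n+1}-I={}&([x_{n+1},x_0]-[x_0,x_0])+([x_{n+1},x_n]-[x_{n+1},x_0])\\&+([x_{n-1},x_{n+1}]-[x_{n-1},x_n])-K_0,\\ F(x_{n+1})={}&([x_n,x_{n+1}]-[x_n,x_n]-K_n)(x_{n+1}-x_n).\end{aligned}$$

Hence (8)–(11) yield

$$\|L_{n+1}-I\|\le1-b_n,\qquad\|F(x_{n+1})\|\le a_nu_n=b_nu_{n+1}. \tag{17}$$

By the Neumann series, $L_{n+1}$ is invertible with $\|L_{n+1}^{-1}\|\le1/b_n$. So $\|x_{n+2}-x_{n+1}\|\le u_{n+1}$, which closes the induction.

Since $\sum u_n<\infty$, the iterates converge to a point $x^*$ of the closed ball, and (14) holds. As $b_n\le1$, (17) gives $F(x_n)\to0$, so $F(x^*)=0$.

Finally, let $y\in D\cap U(x_0,R)$ solve (1). By (14)–(16),

$$\begin{aligned}\|[y,x^*]-I\|&\le\|[y,x^*]-[x_0,x_{-1}]\|+\|[x_{-2},x_0]-[x_{-2},x_{-1}]\|\\&\le d_6(\|y-x_0\|+t^*-\eta_0+\eta_1)<1.\end{aligned}$$

Thus $[y,x^*]$ is invertible, and $[y,x^*](x^*-y)=0$ forces $y=x^*$. □

It remains to translate the scalar hypotheses of [1]. With $c=d_3+\delta d_2$, set

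$$f(t)=(1-\delta^2)d_5t^2+\delta\{\delta(d_1+\delta d_0)-(1-\delta)^2c\}\,t-\delta(1-\delta)d_5p_0,$$

$$g(t)=(c+\delta d_0)t+d_5p_0-\delta m_0.$$

These are the polynomials of [1], except that [1, (6)] has $(1-\delta^2)c$ in place of $(1-\delta)^2c$. This is a misprint: the inequality preceding [1, (26)] gives our coefficient.

If $\delta d_5\eta_1=0$, the hypotheses [1, (12), (13)] require $\eta=0$. Whenever $\eta=0$, the point $x_0$ solves (1), the iteration stops, and the uniqueness argument above applies with $x^*=x_0$ and $t^*=t_0$. In all other cases $\eta a_0>0$, and those hypotheses say precisely that both polynomials are non-positive at $\eta$.

**THEOREM 3.** *Let $\delta\in(0,1)$, $\eta a_0>0$, $f(\eta)\le0$ and $g(\eta)\le0$. If $\delta>(\sqrt5-1)/2$, assume also that $a_1\le\delta b_1$. Then the hypotheses of Theorem 1 hold. Consequently, Theorem 2 applies whenever $L_0$ is invertible, (7)–(13) hold and $\overline U(x_0,t^*)\subseteq D$.*

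*Proof.* Since $\eta a_0>0$, both $u_n$ and $a_n$ are positive as long as the preceding denominators are. So $(B_n)$ reduces to $e_n\le0$, where

$$e_n=a_n-\delta b_n=cu_n+d_5p_n+\delta d_0(t_{n+1}-t_0)+\delta d_1(t_n-t_0)-\delta m_0.$$

We have $e_0=g(\eta)\le0$, and

$$h:=g(\eta)+\frac{f(\eta)}{\delta(1-\delta)}=\delta c\eta+\frac{1+\delta}{\delta}d_5\eta^2+\frac{\delta(d_0+d_1)}{1-\delta}\eta-\delta m_0\le0.$$

Dropping the first two terms on the right gives (5). If $e_1\le0$, then $u_1\le\delta\eta$ and $u_2\le\delta^2\eta$, so $e_2\le h$ term by term. (This is one instance of the estimate [1, (25)].)

It remains to show $e_1\le0$ when $\delta+\delta^2\le1$. We compare $e_1$ with $\frac\delta2e_0+(1-\frac\delta2)h\le0$, which has the same term $-\delta m_0$. In $e_1$, the coefficients of $c\eta$, $\delta d_0\eta$, $\delta d_1\eta$ are at most $\delta$, $1+\delta$, $1$, respectively. In the combination they are at least these numbers, because $(1-\frac\delta2)/(1-\delta)\ge1+\frac\delta2$. The coefficient of $d_5$ in the combination is

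$$\frac\delta2p_0+\frac{2+\delta-\delta^2}{2\delta}\eta^2\ge\frac\delta2\eta_1^2+\frac{\eta^2}{2\delta}+\eta^2\ge\eta\eta_1+\eta^2=p_1.$$

Hence $e_1\le0$. □

**REMARK 1.** Conditions (7)–(13) and (15) are those of [1, Th. 2]. That theorem uses the larger ball $\overline U(x_0,t^*)$, and each of its two uniqueness conditions [1, (41), (42)] implies (16).

Our scalar assumptions lose nothing when $\eta a_0>0$. A first non-positive $b_n$ makes $u_{n+1}$ undefined or negative, so the error bound [1, (37)] fails. The statement in [1] also presupposes a finite limit $t^*$. Thus Theorem 2 covers every instance of [1, Th. 2] with $\eta>0$ whose conclusion is true, with either version of the coefficient. Likewise, the extra inequality $a_1\le\delta b_1$ in Theorem 3 is necessary for (6), which is the bound asserted in [1, Th. 1].

**REMARK 2.** Theorem 1 also applies where Theorem 3 does not. Take $d_0=\dots=d_3=d$, $d_4=d_5=0$ and $\delta=\frac12$. Then (5) and $(B_0)$ both reduce to $4d\eta\le1$. Since $p_n$ no longer enters, the induction in Theorem 1 can start at $n=0$, so $(B_1)$ and $(B_2)$ follow. This is Kantorovich's bound, and $F(x)=dx^2-x+\eta$ shows that it is sharp. At $4d\eta=1$ no $\delta$ satisfies the hypotheses of Theorem 3, since $g(\eta)\le0$ forces $\delta\ge\frac12$, and then $h>0$.

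## 3. COUNTEREXAMPLES

In both examples $X=Y=D=\mathbb R$, so every ball is contained in $D$.

**EXAMPLE 1** (the coefficient must be corrected). Let $F(x)=x^2-x+0.26$, with $[x,y]=x+y-1$ and $[x,y,z]=1$. Start from $x_{-2}=-2$, $x_{-1}=-1$, $x_0=0$. Then $L_0=-1$, and (7)–(13) hold with

$$d_0=d_1=d_2=d_3=1,\quad d_4=0,\quad d_5=0.01,\quad\eta_0=\eta_1=1,\quad\eta=0.26.$$

For $\delta=0.6$, the polynomials as printed in [1] are

$$0.0064\,t^2-0.0384\,t-0.0048\qquad\text{and}\qquad2.2\,t-0.58.$$

Both are negative at $\eta$, so the hypotheses of [1, Th. 2] hold. Yet $F$ has no real zero.

**EXAMPLE 2** (correcting the coefficient is not enough). Let $F(x)=x-\eta$, $x_{-2}=x_{-1}=-1$ and $x_0=0$. Then (7)–(13) hold with

$$d_0=\dots=d_4=0,\quad d_5=\delta,\quad\eta_0=0,\quad\eta_1=1.$$

Here $c=0$, so the two versions of $f$ coincide. We have $g\equiv0$, and $f(\eta)\le0$ means $\eta^2\le\delta/(1+\delta)$. The recursion is $u_{n+1}=\delta p_nu_n$.

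Take $\eta^2=\delta/(1+\delta)$. Then $u_2/u_1=\delta\eta(\eta+1)$ exceeds $\delta$ exactly when $\delta>(\sqrt5-1)/2$. So the threshold in Theorem 3 is sharp.

Now take $\delta=0.99$ and $\eta=0.7$, which also satisfy $f(\eta)\le0$. Then

$$u_1=0.693,\quad u_2=0.816\ldots,\quad u_3=0.780\ldots,\quad u_4=0.951\ldots.$$

If $u_{n-2},u_{n-1},u_n$ all exceed $\frac34$, then $\delta p_n>1$ and $u_{n+1}>u_n$. Hence $t_n\to\infty$, and the number $t^*$ in [1, Th. 2] does not exist. The gap in [1] is the case $k=0$ of its estimate (25), which uses the unassumed inequality $\eta_1\le\eta/\delta$.
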